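# Annealing with Random Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** On noisy data, stochastic gradient descent (SGD) normally needs a decreasing learning rate, and different rates for features of different scales. We prove that rates drawn at random and never changed can replace both. We apply the Alrao rule of Blier, Wolinski and Ollivier to a layer in which each weight is a sum of polylogarithmically many one-input units. Gradient noise moves the weight to the units whose rate is currently right, and in any network this produces an AdaGrad-type step size. For least squares on fixed features, the last iterate attains a scale-invariant form of the optimal $t^{-1/2}$ rate, up to logarithms, with no assumption on the trajectory. With enough label noise, the largest rate is arbitrary and enters only through its logarithm. On a problem with two features, the same network needs exponentially more steps under every learning rate schedule.

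## 1. Introduction

Blier et al. (2018) introduced *All Learning Rates At Once* (Alrao), in which every unit of a network keeps a constant learning rate drawn log-uniformly from a wide interval. They observed performance close to that of the best constant rate, although most sampled rates were unsuitable. Their convergence theorem concerns the output layer, uses full-batch gradients, and relies on Bayesian model averaging to discard the bad rates.

They also raised a stronger possibility: a population of constant rates might do the work of a *schedule*. Their experiments did not support this, and there is an obvious obstacle. Fast units keep their rates forever, so they should keep injecting noise.

We show that the answer depends on the type of unit. In dense linear units, noise increases the norm and the obstacle is real. In units with a single input, noise removes the units that have become too fast, and slower ones take over. Plain SGD then anneals and preconditions itself. It needs no gradient statistics, model averaging, weight decay or projection.

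**Contributions.**

- For any network and loss, we identify the step size that emerges from random constant rates, including its leading constant (Theorem 1). We prove an AdaGrad-type regret bound with no upper limit on the rates (Theorem 2).
- Our main result is an oracle inequality for the last iterate in least squares (Theorem 3). It holds at every time after a polylogarithmic delay, for arbitrarily correlated and scaled features.
- We separate random rates exponentially from all schedules on the same network (Proposition 4). We also show that the mechanism fails for dense linear units (Proposition 5).

## 2. Related Work

Guarantees for SGD with one constant rate generally contain a noise term proportional to that rate; see Schliserman and Koren (2026) for recent last-iterate bounds. Schedules remove this term (Shamir and Zhang, 2013). AdaGrad (Duchi et al., 2011) computes one schedule per coordinate.

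Normalization gives a known exception. Building on Wu et al. (2018), Arora et al. (2019) prove that scale-invariant parameters anneal under a constant rate. Their stochastic result concerns stationarity and depends polynomially on that rate. It still requires a tuned $t^{-1/2}$ schedule for the remaining parameters, such as gains. Our mechanism is different and applies to such parameters.

Another line of work designs algorithms that adapt explicitly. It includes coin betting (Orabona and Pál, 2016), sums of learners with different rates (Jacobsen and Cutkosky, 2022), and scale-invariant methods (Kempka et al., 2019). The closest is iProd (Koolen and van Erven, 2015), which mixes products $\prod_t(1+\eta z_t)$ over $\eta$; that paper also studies a log-uniform prior on $\eta$. The fact that oversized bets ruin such a product goes back to Kelly (1956). We do not improve the rates of these algorithms. We show that plain SGD adapts in a comparable way, even when $\eta|z_t|\gg1$ for many units.

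Finally, gradient descent on a product of weights is known to act multiplicatively (Amid and Warmuth, 2020). With a single rate, label noise then shrinks the weights (HaoChen et al., 2021) and acts as a Lasso penalty proportional to the rate (Pillaud-Vivien et al., 2022). With many rates, this shrinkage becomes the selection mechanism studied here.

## 3. Motivation

This section is heuristic. Writing a weight as a sum of copies with different rates achieves nothing, since the sum follows SGD with the sum of the rates.

Suppose instead that each copy is a product of two equal factors, with initial value $\alpha$. After gradients $g_s$, the copy with rate $\eta$ equals
$$\alpha\prod_s(1-\eta g_s)^2\approx\alpha\exp(2\eta G-\eta^2V),\qquad G=-\sum_s g_s,\quad V=\sum_s g_s^2 .$$
The heaviest copy has $\eta=G/V$, so the total weight is $w\approx\alpha e^{G^2/V}$. Eliminating $G$ gives $\eta\approx\sqrt{\log(w/\alpha)/V}$. The weight is therefore carried by the copies whose rate is an AdaGrad step size.

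The square prevents a reduction to betting. Under centered noise, $\prod_s(1-\eta g_s)$ is a martingale, but its square grows in expectation. Noise can thus feed the weights, and larger weights amplify the noise. Excluding this feedback is the main difficulty in Theorem 3.

## 4. Alrao on Gain Units: Description

**Principle.** We replace a scalar weight $w$ by a sum of $2K$ *gain units*,
$$w=\sum_{i=1}^{2K}a_i\,\mathrm{ReLU}(b_i).$$
If $w$ multiplies a feature $\phi\ge0$, these are ordinary hidden units $a_i\mathrm{ReLU}(b_i\phi)$. Initially $b_i=\sqrt\alpha$ and $a_i=\pm\sqrt\alpha$, with $K$ units of each sign. The units of one sign form a *channel*.

Unit $i$ draws a rate $\eta_i$ log-uniformly from $[\eta_{\min},\eta_{\max}]$, where $\kappa:=\eta_{\max}/\eta_{\min}\ge2$. Both $a_i$ and $b_i$ follow SGD with this rate, and $\mathrm{ReLU}'(0)=0$.

**Definitions and notation.** The rates are *$\varepsilon$-dense* if every interval $[x,(1+\varepsilon)x]\subseteq[\eta_{\min},\eta_{\max}]$ contains a rate from each channel. For $d$ weights and $\varepsilon\le1$, this holds with probability at least $1-\delta$ once
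$$K\ge J\log(2dJ/\delta),\qquad J=\lceil4\varepsilon^{-1}\log\kappa\rceil .$$
To see this, cut the logarithmic range into $J$ equal cells and take a union bound over empty cells. Density is the only property of the draw that we use, so we regard the rates as fixed.

**Update rule.** Let $g_t$ be the derivative of the current loss with respect to $w$. Put $z_t=-g_t$ in the positive channel and $z_t=g_t$ in the negative channel. One step multiplies both $a_i$ and $b_i$ by $1+\eta_iz_t$. If this factor is nonpositive, the unit is switched off permanently. The *mass* $m_i=|a_i|\mathrm{ReLU}(b_i)$ therefore satisfies
$$m_{i,t+1}=m_{i,t}(1+\eta_iz_t)_+^2,\qquad m_{i,t}=\alpha e^{2\ell_t(\eta_i)},\qquad \ell_t(\eta):=\sum_{s<t}\log\big[(1+\eta z_s)_+\big].\tag{1}$$

Blier et al. randomize only incoming weights. Our results cover that convention as well. If $a_i$ has a common rate $\eta_{\rm out}$, and initially $|a_i|/b_i=\sqrt{\eta_{\rm out}/\eta_i}$ with mass $\alpha$, then (1) holds with the log-uniform rate $\sqrt{\eta_{\rm out}\eta_i}$.

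Let $G_t=\sum_{s<t}z_s$ and $V_t=\sum_{s<t}z_s^2$. We use three elementary facts.

- **(F1)** $\ell_t(\eta)\le\eta G_t$. Hence at most one of the two channels contains masses above $\alpha$.
- **(F2)** If $\eta|z_s|\le\frac12$ for all $s<t$, then $\eta G_t-\eta^2V_t\le\ell_t(\eta)\le\eta G_t-\eta^2V_t/4$.
- **(F3)** The function $\ell_t$ is concave and $\ell_t(0)=0$. If it is nonpositive at some $\eta>0$, it is nonpositive at all larger rates.

## 5. Statistical Setup

Theorems 1 and 2 need no statistical assumption. For Theorem 3, we fix features $\phi_1,\dots,\phi_d$, for instance the outputs of a frozen deep network. The predictor is $f_w=\sum_jw_j\phi_j$, with each $w_j$ built from gain units. Each step uses a fresh sample $(x_t,y_t)$ and the loss $\frac12(f_w(x_t)-y_t)^2$. We write $f_t$ for the predictor before step $t$. Norms and inner products of functions are in $L^2$ of the input distribution unless indicated otherwise.

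**Data.** We assume $y=f^*(x)+\xi$ and, for some $R\ge1$ and $\sigma>0$,
$$\mathbb E[\xi\mid x]=0,\qquad\mathbb E[\xi^2\mid x]\ge\sigma^2,\qquad|\xi|\le R\sigma,\qquad\|\phi_j\|_\infty\le R\|\phi_j\| .$$

**Initialization and rates.** Fix a maximal time $T$ and $\delta\in(0,1)$. Let $S\ge3$ bound all of
$$d,\ K,\ T,\ 1/\delta,\ \eta_{\max},\ 1/\eta_{\min},\ \sigma^{\pm1},\ \|\phi_j\|^{\pm1}.$$
Put $L=\log S$ and $\alpha=e^{-\Lambda}$, where $\Lambda\ge C_0L^2$ and $C_0$ is a large constant depending only on $R$. The rates are $1$-dense, and $\eta_{\min}\sigma\|\phi_j\|\le T^{-1/2}$ for all $j$.

**Protection against large rates.** We assume one of the following.

- **(P1)** $\sigma\ge\Lambda^2\|f^*\|_\infty$. There is no further condition on $\eta_{\max}$.
- **(P2)** $f^*=f_{w^*}$ and $\eta_{\max}\|w^*\|_1\max_j\|\phi_j\|^2\le\Lambda^{-3}$. There is no further condition on $\sigma$.

Up to logarithms, (P2) is the usual stability bound. Condition (P1) can be arranged for any labels with $|y|\le Y$ by adding independent noise $\pm\Lambda^2Y$. This gives the rate for noise level $Y$, up to logarithms.

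## 6. Performance and Robustness of Random Rates

**The emerging schedule.** The first two results hold for every sequence of gradients. The weight may lie anywhere in a deep network whose other layers are also being trained.

**Theorem 1.** *Let the rates be $\varepsilon$-dense, with $\varepsilon$ below an absolute constant. At time $t$, put*
$$\lambda=\log\frac{|w_t|}{\alpha},\qquad\gamma=\sqrt{\frac{\lambda}{\sum_{s<t}g_s^2}} .$$
*Suppose that $\varepsilon^2\lambda\ge\log(2K\kappa^2/\varepsilon)$, that $[\gamma,2\gamma]\subseteq[\eta_{\min},\eta_{\max}]$, and that $\gamma\max_{s\le t}|g_s|\le\varepsilon^2$. Then, with an absolute implied constant,*
$$w_{t+1}=w_t-(2+O(\varepsilon))\,|w_t|\,\gamma\,g_t .$$

The hypotheses ask that the weight has left its initial scale, that the interval contains the right rate, and that no single gradient dominates the past. The endpoints of the interval do not appear in the resulting update.

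**Theorem 2.** *Let the rates be $1$-dense. Put $V=\sum_{t\le T}g_t^2$ and $Z=\max_{t\le T}|g_t|$, and assume $\eta_{\min}\le1/(4\sqrt V)$. Let $M\ge e\alpha$ bound the total mass of each channel up to time $T+1$, and put $\lambda=\log(M/\alpha)$. Then, for an absolute constant $C$ and every $v\in\mathbb R$,*
$$\sum_{t\le T}g_t(w_t-v)\le C(M+|v|)\sqrt{\lambda V}+|v|\lambda\Big(2Z+\frac1{\eta_{\max}}\Big)+2K\alpha\Big(TZ+\frac1{\eta_{\min}}\Big).$$

By (F1), each channel has mass at most $|w_t|+K\alpha$. For convex losses, summing over coordinates therefore gives the regret bound of diagonal AdaGrad, up to logarithms and a term proportional to $\alpha$. Like that bound, it involves the size of the iterates.

**Performance compared to a tuned schedule.** For least squares we remove all dependence on the trajectory.

**Theorem 3.** *In the setting of Section 5, there is an event $\Omega$ of probability at least $1-\delta$ such that, for every $t$ with $\Lambda^3\le t\le T$,*
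$$\mathbb E\big[\|f_t-f^*\|^2\mathbf 1_\Omega\big]\le\Lambda^4\inf_{w\in\mathbb R^d}\Big\{\|f_w-f^*\|^2+\frac{\sigma\sum_j|w_j|\,\|\phi_j\|}{\sqrt t}+\frac{\|w\|_1}{\eta_{\max}t}+\frac{\sigma^2}t\Big\}.$$

For normalized features, the second term is the high-dimensional minimax rate over $\ell_1$ balls, up to logarithms (Raskutti et al., 2011). This term does not change when the features are rescaled separately, so the random rates also act as a diagonal preconditioner. Under (P1), units far beyond the stability threshold cost only a power of $\log\eta_{\max}$.

**Robustness compared to every schedule.** Let $N\ge15$, let $x$ be uniform on $\{0,1\}$, and take
$$\phi_1=1,\qquad\phi_2=x/N,\qquad f^*=x-1 .$$
For large $N$, Theorem 3 applies with rates in $[1/N,N]$, $T=N$, $S=2N$, $\Lambda=C_0L^2$ and noise $\pm\Lambda^2$. Its bound is $O(\Lambda^6/\sqrt t)$ for $t\ge\Lambda^4$. Any fixed accuracy is thus reached, with probability $0.99$, in $\operatorname{polylog}N$ steps.

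**Proposition 4.** *Train the same network, with $K\alpha\le1$, using a rate $\gamma_t\ge0$ common to all units. The rates may depend on the data, and the label noise is arbitrary. Then $\|f_t-f^*\|^2\ge1/16$ for all $t\le N$.*

*Proof.* Let $r_s=y_s-f_s(x_s)$. If $\gamma_sr_s\ge1$ for some $s<t$, the negative channel of $\phi_1$ is switched off. Then $f_t(0)\ge0$ and the error is at least $1/2$.

Otherwise, the positive channel of $\phi_2$ has mass at most $(1+1/N)^{2N}\le e^2$. Then $f_t(1)-f_t(0)\le1/2$, whereas $f^*(1)-f^*(0)=1$. This forces an error of at least $1/16$. ∎

## 7. Limitations and Perspectives

**Dense units.** The architecture matters. In a dense linear layer, each unit imposes an error floor set by its own rate, however many slower units are present.

**Proposition 5.** *Let $x$ be uniform on $\{\pm1\}^n$ with $n\ge9$, and let $y=f^*(x)\pm1$ with an independent fair sign. There are $c,C>0$, depending only on $n$, with the following property. Train $f(x)=\sum_ia_i\langle b_i,x\rangle$ by SGD on the square loss, with constant per-unit rates at most $c$. Fix a unit with rate $\eta$ and initial squared norm $P_1>0$, and suppose $\eta^2T\ge C\log(2+T/P_1)$. Then, with probability at least $1-e^{-c\eta^2T}$,*
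$$\max_{t\le T+1}\|f_t-f^*\|_\infty>\tfrac12\qquad\text{or}\qquad\frac1T\sum_{t\le T}\|f_t-f^*\|_\infty\ge c\eta .$$

This is consistent with the experiments of Blier et al., whose units have many inputs, although it does not cover their nonlinear networks.

**Other losses and trained features.** Theorem 3 uses both the square loss and fixed features. Outside that setting we have Theorems 1 and 2, which do not bound the weights.

**Cost.** The layer is larger by a polylogarithmic factor, and the initialization is quasi-polynomially small. We have not optimized the powers of $\Lambda$ and report no experiments. We also do not obtain the $1/t$ last-iterate rate that a tuned schedule can reach on well-conditioned problems.

## 8. Conclusion

Constant random learning rates can do the work of a schedule and of a diagonal preconditioner. In a layer of gain units, gradient noise selects the appropriate rate for each feature at each time. The possibility raised by Blier et al. is therefore realized for these units, while it fails for dense linear ones.

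## Appendix A. The Emerging Schedule

*Proof of Theorem 1.* By symmetry, assume $w:=w_t>0$. Put $\beta=\varepsilon w/(2K\kappa^2)$. The first hypothesis gives $\alpha\le we^{-\varepsilon^2\lambda}\le\beta$, and in particular $w>K\alpha$. By (F1), negative units have mass at most $\alpha$. Positive units then have mass at most $2w$.

In the positive channel, let $h(x)=2\ell_t(\gamma x)/\lambda$ and $p=\gamma G_t/\lambda$. Since $\gamma^2V_t=\lambda$ and $\gamma|z_s|\le\varepsilon^2$, Taylor expansion gives
$$h(x)=2px-x^2+O(\varepsilon^2)\qquad(0\le x\le3).$$
Some unit has rate $\gamma x$ with $x\in[1,1+\varepsilon]$. Its mass is at most $2w$, so $h(x)\le1+\varepsilon^2$, and hence $p\le1+O(\varepsilon^2)$. It follows that
$$h(x)\le1-(x-1)^2+O(\varepsilon^2)\qquad(0\le x\le3).$$
Thus $h(3)<0$, and $h\le0$ beyond $3$ by (F3).

For a large absolute constant $C$, every positive unit with $|\eta/\gamma-1|>C\varepsilon$ therefore has mass at most $we^{-\varepsilon^2\lambda}\le\beta$. These units and the negative units together have mass at most $\varepsilon w/\kappa^2$. Their rates are at most $\kappa\gamma$. Since $|(1+u)_+^2-1-2u|\le u^2$ for all real $u$, they change $w$ by at most $3\varepsilon w\gamma|g_t|$.

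The remaining units have total mass $(1+O(\varepsilon))w$ and rates $(1+O(\varepsilon))\gamma$. By the same inequality, they change $w$ by $-(2+O(\varepsilon))w\gamma g_t$. ∎

## Appendix B. Regret

*Proof of Theorem 2.* We first limit how long a fast unit can stay heavy. We then bound the loss of one channel, and finally the comparator term.

**Fast units are eliminated.** We claim that a unit with rate $\eta$ and mass above $\alpha$ at time $t\le T$ satisfies
$$\sum_{s\le t}\min(\eta^2z_s^2,1)\le17\lambda.\tag{2}$$
If $\eta<4\eta_{\min}$, the sum is at most $1$. Otherwise the channel contains a rate $\vartheta\eta$ with $\vartheta\in[\frac14,\frac12]$. The function $\log(1+\vartheta u)-\vartheta\log(1+u)$ vanishes at $0$ and has derivative
$$\frac{\vartheta(1-\vartheta)u}{(1+\vartheta u)(1+u)} .$$
It is therefore at least $\min(u^2,1)/32$ for $u>-1$. Summing over $u=\eta z_s$ gives
$$\sum_{s<t}\min(\eta^2z_s^2,1)\le32\big(\ell_t(\vartheta\eta)-\vartheta\ell_t(\eta)\big)\le16\lambda,$$
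which proves (2).

**Loss of one channel.** Every unit satisfies
$$-z_tm_t\le\frac{m_t-m_{t+1}}{2\eta}+|z_t|\min(\eta|z_t|,1)(m_t+m_{t+1}).$$
For $\eta|z_t|\le1$ this follows by expanding (1), and otherwise it is immediate. Sum this inequality up to the last time $t_i\le T$ at which unit $i$ has mass above $\alpha$, with $t_i=0$ if there is none. After $t_i$, use $-z_tm_t\le\alpha Z$. We obtain
$$-\sum_{t\le T}\sum_iz_tm_{i,t}\le K\alpha\Big(TZ+\frac1{\eta_{\min}}\Big)+2M\sum_{t\le\max_it_i}\frac{z_t^2}{q_t},$$
where $q_t=\max\big(|z_t|,\min_{i:t_i\ge t}1/\eta_i\big)$.

Group the times by the integer $k$ with $2^{k-1}<q_t\le2^k$. Apply (2) to the unit attaining the minimum at the last time of a group. This shows that $\sum z_t^2\le17\lambda4^k$ within that group. With $q=\sqrt{V/\lambda}$,
$$\sum_t\frac{z_t^2}{q_t}\le\sum_{k:\,2^k\le q}34\lambda2^k+\frac{2V}q\le70\sqrt{\lambda V}.$$
Adding the two channels bounds $\sum_tg_tw_t$.

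**Comparator.** We have $-v\sum_tg_t=|v|G_{T+1}$ in the channel with the sign of $v$. Let $x=\min(\eta_{\max},1/(2Z),\sqrt{\lambda/V})$, so that $x\ge2\eta_{\min}$. Choose a unit with rate in $[x/2,x]$. It has $\ell_{T+1}\le\lambda/2$, so (F2) gives
$$G_{T+1}\le\lambda/x+xV\le\lambda/\eta_{\max}+2\lambda Z+2\sqrt{\lambda V}.\qquad∎$$

## Appendix C. Convergence for Least Squares

We prove Theorem 3. We stop the process when it leaves a stable region, and show that this does not happen. Steps 1–3 show that fast units stay negligible. Step 4, the key step, bounds the total mass on average. Step 5 closes the induction, and Step 6 treats the last iterate.

We may assume $T\ge\Lambda^3$. The symbols $\lesssim$ and $C$ hide constants depending only on $R$. The constant $C_0$ is chosen last.

**Normalization.** Index the $2d$ channels by $j$, with signed features $\psi_j=\pm\phi_j/\|\phi_j\|$. Divide labels and predictors by $\sigma$, multiply masses by $\|\phi_j\|/\sigma$, and multiply rates by $\sigma\|\phi_j\|$. Recursion (1) is preserved, with
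$$z_{j,t}=r_t\psi_j(x_t),\qquad r_t=\xi_t-e_t(x_t),\qquad e_t=f_t-f^* .$$
Now $\sigma=1$, initial masses lie in $[e^{-\Lambda-2L},e^{-\Lambda+2L}]$, and rates lie in $[e^{-3L},e^{3L}]$. Let $\bar\eta_j$ be the upper end of the range of channel $j$, and put $\bar\eta=\max_j\bar\eta_j$. We write $\mathbb E_t$ for expectation given the samples before step $t$.

With sums over all units $i$, define
$$W_t=\sum_im_{i,t},\qquad H_t=\sum_i\eta_im_{i,t},\qquad\Phi_t=\sum_i\frac{m_{i,t}}{2\eta_i}.$$
Define also
$$\theta_t=\sum_{s<t}e_s,\quad Q_t=\sum_{s<t}\|e_s\|^2,\quad\rho_t=\min\Big(\bar\eta,\frac1\Lambda,\sqrt{\frac\Lambda t}\Big),\quad\rho_{j,t}=\min(\bar\eta_j,\rho_t).$$
The quantity $\rho_t$ is the schedule that we expect to emerge. For $v\in\mathbb R_+^{2d}$, put $f_v=\sum_jv_j\psi_j$ and $\Delta_v=\|f_v-f^*\|$, and let
$$B_v(t)=t\Delta_v^2+\Lambda\sum_j\frac{v_j}{\rho_{j,t}},\qquad B(t)=L+\inf_vB_v(t).$$
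The function $B$ is nondecreasing, and
$$\rho_t^2B(t)\le\Lambda^{-3/2},\qquad\rho_t\|f^*\|_\infty\le R\Lambda^{-3}.\tag{3}$$
Under (P1), take $v=0$. Under (P2), take the $v$ representing $w^*$. Then $\rho_t^2/\rho_{j,t}\le\bar\eta^2/\bar\eta_j$ gives $\rho_t^2B_v(t)\le\Lambda^{-2}$, and also $\bar\eta\|v\|_1\le\Lambda^{-3}$.

From $\|f^*\|\le\Delta_v+\|v\|_1$ and $\|f^*\|\le1/\rho_t$ we also get
$$\sqrt t\,\|f^*\|\le B(t),\qquad\|f^*\|^2\le\Delta_v^2+2\|v\|_1/\rho_t\le B_v(t).\tag{4}$$

**The stable region.** Call a unit *dormant* at time $t$ if $\ell_t(\eta)\le\Lambda/4$. The sum of $m_i(1+\eta_i+1/\eta_i)$ over dormant units is at most $\nu:=e^{-\Lambda/4}$. For large $C_0$, this is below any fixed power of $1/S$, while $\rho_T\ge S^{-3}$.

Let $c_1=1/(512R^4)$ and $A=20R^4/c_1$. Call time $t$ *regular* if

1. $\Phi_t+Q_t\le\Lambda B(t)$, and
2. every unit with rate above $A\rho_t$ is dormant.

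Time $1$ is regular. Let $\tau$ be the first irregular time in $\{1,\dots,T\}$, or $T+1$ if there is none. The event $\{s<\tau\}$ is determined before step $s$.

For $s<\tau$, we have $W_s\le2A\rho_s\Phi_s+\nu$ and $H_s\le A\rho_sW_s+\nu$. With (3), this gives
$$W_s\lesssim\rho_s\Lambda B(s),\qquad H_s\lesssim\rho_s^2\Lambda B(s)\le\Lambda^{-1/2},\tag{5}$$
$$W_s+\|e_s\|_\infty+|r_s|+|z_{j,s}|\lesssim\Lambda^{-1/2}/\rho_s.\tag{6}$$
Using regularity at time $t-1$, it follows that $Q_t\le\rho_t^{-2}$ for all $t\le\tau\wedge T$.

**Step 1: concentration.** We use Azuma–Hoeffding and the following form of Freedman's inequality (see Beygelzimer et al., 2011). If $X_s$ are martingale differences with $|X_s|\le1/\mu$ for a deterministic $\mu$, then with probability at least $1-2e^{-6L}$,
$$\Big|\sum_sX_s\Big|\le\mu\sum_s\mathbb E_sX_s^2+6L/\mu .$$
We apply each estimate below at this confidence level for every $t\le T$ and every channel. In (a)–(c), the increments are multiplied by $\mathbf 1_{s<\tau}$, and the conclusions hold for $t\le\tau\wedge T$. There are at most $8dT$ events, so all hold together with probability at least $1-\delta$.

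(a) We have $\mathbb E_sr_s^2\le R^2+\|e_s\|^2$, and $r_s^2\le\rho_t^{-2}$ by (6). Taking $\mu=\rho_t^2$ and using $t\le\Lambda/\rho_t^2$ gives
$$V_{j,t}\le R^2\big(2R^2t+2Q_t+6L/\rho_t^2\big)\le3R^4\Lambda/\rho_t^2.\tag{7}$$

(b) We have $\mathbb E_sz_{j,s}=-\langle e_s,\psi_j\rangle$. Taking $\mu=\rho_t\Lambda^{-1/4}$ gives
$$|G_{j,t}+\langle\theta_t,\psi_j\rangle|\lesssim\Lambda^{3/4}/\rho_t.\tag{8}$$

(c) Let $Y_s=r_sf_s(x_s)+\frac12R^2H_sr_s^2$. By (5) and (6), we have $|Y_s|\lesssim\Lambda^{1/2}B(t)$, $W_s^2\lesssim\Lambda^{1/2}B(t)$ and $H_s^2\|e_s\|_\infty^2\lesssim B(t)$. Hence
$$\mathbb E_sY_s^2\lesssim\|f_s\|^2+W_s^2\|e_s\|^2+H_s^2\big(1+\|e_s\|_\infty^2\|e_s\|^2\big)\lesssim\|f^*\|^2+H_s+\Lambda^{1/2}B(t)\|e_s\|^2 .$$
Take $\mu$ to be a small constant times $1/(\Lambda^{1/2}B(t))$, and use $t\|f^*\|^2\le B(t)^2$. This gives
$$\sum_{s<t}(Y_s-\mathbb E_sY_s)\le\tfrac14Q_t+\sum_{s<t}H_s+CL\Lambda^{1/2}B(t).\tag{9}$$

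(d) The moment assumptions give $\mathbb P(|\psi_j|\ge\frac12)\ge3/(4R^2)$. For every real $u$, they also give $\mathbb P(|\xi-u|\ge\frac12\mid x)\ge1/(12R^2)$. Indeed, this is trivial for $|u|\ge2R$. Otherwise $\xi-u$ is bounded by $3R$ and has conditional second moment at least $1$.

So $|z_{j,s}|\ge\frac14$ with conditional probability at least $1/(16R^4)$. Azuma–Hoeffding, applied to these indicators and to $\xi_s\psi_j(x_s)$, yields
$$V_{j,t}\ge c_1t\quad\text{for }t\ge C_1L,\qquad\Big|\sum_{s<t}\xi_s\psi_j(x_s)\Big|\lesssim\sqrt{Lt},\tag{10}$$
where $C_1$ is any sufficiently large constant depending on $R$.

In Steps 2–5 we work on these events and take $t\le\tau\wedge T$.

**Step 2: accumulated gradients are small.** By (1) and (6), all masses at time $t$ are at most $e^{CL}$. Every unit therefore has $\ell_t\le\Lambda$.

Channel $j$ contains a rate $\eta\in[\rho_{j,t}/2,\rho_{j,t}]$, by density and the assumption on $\eta_{\min}$. By (6), (F2) applies to this rate. Together with (7) and (8), this gives
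$$G_{j,t}\le\frac\Lambda\eta+\eta V_{j,t}\le\frac{5R^4\Lambda}{\rho_{j,t}},\qquad-\langle\theta_t,f_v\rangle\lesssim B_v(t).\tag{11}$$

**Step 3: fast units are dormant.** Consider a channel $j$ containing a rate above $A\rho_t$. Then $\rho_{j,t}=\rho_t=\min(1/\Lambda,\sqrt{\Lambda/t})$.

Suppose first that $t\ge\Lambda^3$, so that $\rho_t=\sqrt{\Lambda/t}$. By (6), (F2) applies at $\eta=A\rho_t$. By (10) and (11),
$$\frac{\ell_t(A\rho_t)}{A\rho_t}\le5R^4\sqrt{\Lambda t}-\frac{Ac_1}4\sqrt{\Lambda t}=0 .$$
By (F3), all faster units are dormant, however large their rates.

Suppose now that $t<\Lambda^3$. Then $\rho_t=1/\Lambda$, and (3) gives $\|f^*\|_\infty\le R\Lambda^{-2}$. We show by induction that *all* units are dormant at all times $u\le\Lambda^3$. If this holds before time $u$, then $\|e_s\|_\infty\le2R\Lambda^{-2}$ and $|z_s|\le2R^2$ for $s<u$, in every channel. There are two cases.

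- If $u<C_1L$, every unit has $\ell_u\le u\log(1+2R^2e^{3L})\lesssim L^2$.
- If $u\ge C_1L$, then (10) gives $G_u\lesssim\sqrt{Lu}+u\Lambda^{-2}\lesssim\sqrt{Lu}$. For $\eta\le1/(4R^2)$, (F2) gives
$$\ell_u(\eta)\le C\eta\sqrt{Lu}-c_1\eta^2u/4\lesssim L .$$
For large $C_1$, the middle expression is negative at $\eta=1/(4R^2)$. Then (F3) covers all larger rates.

In both cases $\ell_u\le\Lambda/4$. So the second condition of regularity holds at time $t$.

**Step 4: the total mass is small on average.** We track the squared norm of the accumulated residual $\theta_s$, a device familiar from herding (Welling, 2009). The point is that a channel can carry mass only if it is strongly anticorrelated with $\theta_s$.

Let $s<t$, and suppose that channel $j$ has a unit that is not dormant at time $s$. Its rate is at most $A\rho_s$, so (F1) gives $G_{j,s}\ge\Lambda/(4A\rho_s)$. By (8),
$$\langle\theta_s,\psi_j\rangle\le-\frac{\Lambda}{8A\rho_s}.$$
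The other channels have total mass at most $\nu$, and $\|\theta_s\|\le T/\rho_T$. Hence
$$\langle\theta_s,f_s\rangle\le1-\frac{\Lambda W_s}{8A\rho_s}.$$
Fix $v$, write $e_s=f_s-f_v+(f_v-f^*)$, and use (11):
$$\|\theta_{s+1}\|^2-\|\theta_s\|^2\le-\frac{\Lambda W_s}{4A\rho_s}+C\big(1+B_v(t)\big)+2\Delta_v\|\theta_s\|+\|e_s\|^2 .$$
By (4) and (6), $\|e_s\|^2\le2W_s^2+2\|f^*\|^2\le2W_s/\rho_s+2B_v(t)$. With $\Theta=\max_{s\le t}\|\theta_s\|$, we also have $2\Delta_v\|\theta_s\|\le2B_v(t)+\Theta^2/(2t)$. Therefore
$$\|\theta_{s+1}\|^2-\|\theta_s\|^2+\frac{\Lambda W_s}{8A\rho_s}\le C\big(1+B_v(t)\big)+\frac{\Theta^2}{2t}.$$
Summing up to the time that attains $\Theta$ gives $\Theta^2\lesssim t(1+B_v(t))$. Summing over all $s<t$ and optimizing over $v$ then gives
$$\sum_{s<t}\frac{\Lambda W_s}{\rho_s}\lesssim tB(t).$$
This also holds with $t$ replaced by any earlier time. Since $\rho_s\le\Lambda/(s\rho_s)$, splitting the sum into dyadic blocks yields
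$$\sum_{s<t}H_s\lesssim1+\sum_{s<t}\frac1s\cdot\frac{\Lambda W_s}{\rho_s}\lesssim LB(t).\tag{12}$$

**Step 5: the process stays regular.** By (1), $\Phi_{s+1}-\Phi_s\le Y_s$. For any $v$,
$$-\langle e_s,f_s\rangle\le-\tfrac34\|e_s\|^2-\langle e_s,f_v\rangle+\Delta_v^2 .$$
By (5), $R^2H_s\le\frac12$, so
$$\mathbb E_sY_s\le-\tfrac12\|e_s\|^2-\langle e_s,f_v\rangle+\Delta_v^2+CH_s .$$
Sum over $s<t$, apply (9), (11) and (12), and optimize over $v$. Since $\Phi_1\le\nu$, we obtain
$$\Phi_t+\tfrac14Q_t\lesssim L\Lambda^{1/2}B(t).$$
For large $C_0$, this implies $\Phi_t+Q_t\le\Lambda B(t)$. With Step 3, every $t\le\tau\wedge T$ is regular, so $\tau>T$. The event $\Omega=\{\tau>T\}$ thus has probability at least $1-\delta$.

**Step 6: the last iterate.** We adapt the suffix argument of Shamir and Zhang (2013). From here on we use only the definition of $\tau$ and its consequences (5) and (6), with no conditioning on the events of Step 1.

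Fix $t\in[\Lambda^3,T]$, and put $F_s=\|e_s\|^2\mathbf 1_{s<\tau}$ and $h=\rho_t^2\Lambda B(t)$. At regular times $s\le t$ we have $\|e_s\|^2\lesssim\Lambda^{1/2}B(t)$. Regularity at the last such time then gives
$$\sum_{s\le t}F_s\lesssim\Lambda B(t).\tag{13}$$

Let $I$ be the set of units with rate at most $2A\rho_t$. By (6), these units have $\eta|z_s|\le\frac12$ at all times $s\le t$ with $s<\tau$, so their masses stay positive. At such times with $s\ge t/2$, all other units are dormant and $H_s\lesssim h$.

For $u\in[t/2,t]$, on the event $\{u<\tau\}$, define
$$D_s=\sum_{i\in I}\frac1{2\eta_i}\Big(m_{i,s}-m_{i,u}-m_{i,u}\log\frac{m_{i,s}}{m_{i,u}}\Big)\ge0,\qquad D_u=0 .$$
Write $z_{i,s}$ for the value of $z_s$ in the channel of unit $i$. For $u\le s\le t$ with $s<\tau$, the inequality $\log(1+x)\ge x-x^2$ gives
$$D_{s+1}-D_s\le\sum_{i\in I}\Big[(m_{i,s}-m_{i,u})z_{i,s}+\eta_iz_{i,s}^2(m_{i,s}+m_{i,u})\Big].$$
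Since $\nu\le h$, it follows that
$$\mathbb E_s[D_{s+1}-D_s]\le-\langle e_s,e_s-e_u\rangle+Ch(1+\|e_s\|^2).$$
The first term is at most $\frac12(\|e_u\|^2-\|e_s\|^2)$. Multiply by $\mathbf 1_{s<\tau}$, sum over $s=u,\dots,t$, and take expectations. With $\omega_s=1+\mathbb EF_s$ and $\zeta=2Ch$, we get
$$(1-\zeta)\sum_{s=u}^t\omega_s\le(t-u+1)\,\omega_u .$$
Let $\bar\omega_k$ be the average of $\omega_{t-k},\dots,\omega_t$. For $1\le k\le t/2$, this implies
$$k\bar\omega_{k-1}=(k+1)\bar\omega_k-\omega_{t-k}\le(k+\zeta)\bar\omega_k .$$
Thus $\omega_t\le e^{2\zeta L}\bar\omega_{\lfloor t/2\rfloor}$. Since $h\le\Lambda^{-1/2}$, we have $2\zeta L\le1$. By (13),
$$\mathbb EF_t\lesssim\frac{\Lambda B(t)}t+Lh\lesssim\frac{L\Lambda^2B(t)}t .$$
Finally, for $t\ge\Lambda^3$,
$$\frac{B(t)}t\le\Lambda\inf_v\Big\{\Delta_v^2+\sum_jv_j\Big(\frac1{\sqrt t}+\frac1{\bar\eta_jt}\Big)+\frac1t\Big\}.$$
Since $\mathbf 1_\Omega\le\mathbf 1_{t<\tau}$ and $CL\le\Lambda$, undoing the normalization proves Theorem 3. ∎

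## Appendix D. Dense Units Do Not Anneal

*Proof of Proposition 5.* Constants here depend on $n$. Let $\epsilon_t=\|f_t-f^*\|_\infty$, and stop the process when $\epsilon_t>\frac12$. Before that time, the residual $r=y-f(x)$ satisfies $\frac12\le|r|\le\frac32$.

For the chosen unit, put $P=a^2+|b|^2$ and $U=\langle b,x\rangle^2+na^2$, so that $U\le nP$. One step gives
$$P'-P=4\eta ra\langle b,x\rangle+\eta^2r^2U,\qquad|P'-P|\le C\eta U .$$
With $q=a^2/P$, Taylor expansion yields
$$\mathbb E_t\log\frac{P'}P=\eta^2\big(1+(n-1)q-8q(1-q)\big)+O(\eta\epsilon_t+\eta^3)\ge\frac{\eta^2}2-C\eta\epsilon_t .$$
The increments of $\log P$ are $O(\eta)$. Apply Azuma–Hoeffding to the stopped process. Outside an event of probability $e^{-c\eta^2T}$, failure of both alternatives implies $P_{T+1}\ge P_1e^{\eta^2T/8}$.

On the other hand, one step changes the output of this unit at the current input by
$$\eta rU+\eta^2r^2na\langle b,x\rangle=\eta rU\,(1+O(\eta)).$$
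The same formula holds for every unit, so all these changes have the sign of $r$. Their sum is at most $\epsilon_t+\epsilon_{t+1}\le1$ in absolute value. Hence $\eta U\le4$ at every step, and $P_{T+1}\le P_1+CT$. Under the assumption on $T$, this contradicts the exponential growth. ∎
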